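# ON THE LOCALITY OF WORST-CASE PERTURBATIONS OF SPECTRAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments suggest that a fixed number of edge removals disturbs a graph most when the edges lie close together. In this work, we determine how far this is true in the worst case. The price of locality is the largest ratio, over all graphs and all polynomial filters of order $K$, between the effect of the worst removal of $m$ edges and that of the worst such removal inside one $k$-hop neighbourhood. We first prove that this price is $\cosh(\Theta(K\log m/k))$ for large $m$ and $2K<k\le\sqrt m$. A radius of order $K\log m$ is thus necessary and sufficient for localised removals to be nearly worst on every graph. Up to a constant factor, it also suffices for message-passing networks. We then show that for the normalised Laplacian itself the price is $m^{1/(2k+2)}$, up to absolute constants, for every $k\ge2$. Finally, on a subgraph-closed class of graphs, a radius independent of $m$ gives a subpolynomial price for every filter order exactly when the class is nowhere dense.

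**Index Terms**— Graph signal processing, spectral graph filters, stability analysis, structural perturbation

## 1. INTRODUCTION

Polynomial filters of the normalised Laplacian are a basic tool for processing signals on networks [1], and they form the layers of many graph neural networks [2]. The networks they act on are seldom fixed. Links between sensors fail, and an adversary may delete connections in a social network to change a prediction [3]. Suppose we know only that at most $m$ edges will be lost. Is it enough to test the filter against failures confined to one neighbourhood, or can scattered failures combine into something worse?

Linear bounds on the change in a filter, in terms of the change in a graph matrix, are well established [4], [5], [6]. They do not say which sets of edges matter. Kenlay, Thanou and Dong [6] proposed locality as a deciding property. They defined $k$-hop localised edge sets, observed on two random graph models that at a fixed budget more localised removals change the normalised Laplacian more, and asked for a theoretical account. Later work gives upper bounds in terms of endpoint degrees and the number of edits around each node [7], [8], or in terms of community structure [9]. These are sufficient conditions for stability. To our knowledge, no earlier result bounds the ratio between the effects of unrestricted and localised removals under the same budget.

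Our first contribution is to determine this ratio for polynomial filters. On any graph, every removal of $m$ edges has a piece of radius $O(K\log m/\sqrt\varepsilon)$ which alone achieves its effect up to a factor $1+\varepsilon$. This radius is optimal, even if the localised adversary may choose different edges. The closest work is the operator norm localisation of Chen et al. [10], who showed that the norm of a finite-range operator is nearly attained on localised signals in many spaces, but not in expanders. We localise the perturbation instead of the signal, and obtain the optimal rate in the budget with no assumption on size or degrees. The upper bound combines a trace comparison between a graph and its balls, as in [11], with the Chebyshev acceleration familiar from the Lanczos method [12].

Our second contribution is the exact exponent for the normalised Laplacian, the quantity measured in [6]. Scattered removals can beat every $k$-hop localised removal by a factor of order $m^{1/(2k+2)}$, and never by more. Uniformly random removals cannot do so: on every graph, their expected effect is at most a constant times that of the worst 2-hop localised removal. Our third contribution is to characterise the subgraph-closed classes on which localised removals are nearly worst. This builds on sparse neighbourhood covers [13], whose existence is also known to characterise nowhere denseness [14]. The absence of such covers does not by itself produce a filter and a harmful removal, and we construct both.

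## 2. PRELIMINARIES

Graphs $G=(V,E)$ are finite, simple and undirected, with adjacency matrix $W$, degrees $d_u$ and degree matrix $D$. We write $N=D^{-1/2}WD^{-1/2}$, with a zero row and column at each isolated node, and $\mathcal L=I-N$. For $F\subseteq E$, the corresponding matrices of $G-F$ are $N_F$ and $\mathcal L_F$. In contrast, $A[F]$ is obtained from a matrix $A$ by keeping its entries on the edges of $F$ and setting all others to zero. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. We often use that the operator norm is monotone on entrywise non-negative matrices. Logarithms are natural, and $T_j$ is the Chebyshev polynomial, so that $T_j(\cosh t)=\cosh jt$.

Let $B_k(v)$ be the set of nodes within distance $k$ of $v$ in $G$, and let $E_k(v)$ be the set of edges it induces. Following [6], $F$ is *$k$-hop localised* if $F\subseteq E_k(v)$ for some $v$. For a real polynomial filter $g$ of order at most $K$, the *filter distance* of $F$ is

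$$\Phi(F)=\|M_F\|,\qquad M_F=g(\mathcal L)-g(\mathcal L_F).$$

The choice $g(x)=x$ gives the *Laplacian distance*. Throughout, $K,k,m$ are positive integers and $m$ is the budget.

**Definition 1.** Let $\Phi_\infty(m)$ be the maximum of $\Phi(F)$ over $|F|\le m$, and let $\Phi_k(m)$ be the maximum over those $F$ which are also $k$-hop localised. The *price of locality* $\rho(K,k,m)$ is the least $\rho$ such that $\Phi_\infty(m)\le\rho\,\Phi_k(m)$ for every graph and every filter of order at most $K$. If only graphs in a class $\mathcal C$ are considered, we write $\rho_{\mathcal C}$.

For a removal $R$ we call $R_v=R\cap E_k(v)$ its *piece* at $v$. The proofs of all lemmas are in Appendix A.

**Lemma 1.** *If $B_{jK}(x)\subseteq B_{k-1}(v)$, then $P(M_R)e_x=P(M_{R_v})e_x$ for every polynomial $P$ of degree at most $j$. Moreover, $\operatorname{rank}M_R\le4K|R|$.*

## 3. LOCALITY FOR POLYNOMIAL FILTERS

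### 3.1. An upper bound for all graphs

We begin by showing that the effect of any removal is controlled by that of its own pieces.

**Theorem 1.** *Let $k>2K$ and $q=\lfloor(k-1)/K\rfloor$. For every graph, every filter of order at most $K$ and every set $R$ of at most $m$ edges,*

$$\Phi(R)\le\cosh\Big(\frac{\log(64Km)}{2q}\Big)\max_v\Phi(R_v).$$

*Proof.* Take any $\lambda>\max_v\Phi(R_v)$, and put $X=M_R/\lambda$ and $X_v=M_{R_v}/\lambda$. Since $\|X_v\|\le1$, Lemma 1 gives

$$\|T_{q-1}(X)Xe_v\|=\|T_{q-1}(X_v)X_ve_v\|\le\|X_ve_v\|=\|Xe_v\|.$$

Squaring and summing over $v$, the eigenvalues $\mu_i$ of $X$ satisfy

$$\sum_i\mu_i^2\big(T_{q-1}(\mu_i)^2-1\big)\le0.$$

Every term is at least $-1$, and at most $r=4Km$ terms are non-zero. We may assume $\|X\|=\cosh t$ with $t>0$. Then $\cosh^2t\,\sinh^2((q-1)t)\le r-1$. As $q\ge2$,

$$\sinh qt\le\sinh qt+\sinh((q-2)t)=2\cosh t\,\sinh((q-1)t)\le2\sqrt{r-1}.$$

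Hence $e^{qt}\le2\cosh qt\le4\sqrt r=\sqrt{64Km}$. Letting $\lambda$ decrease to $\max_v\Phi(R_v)$ completes the proof. $\square$

### 3.2. A matching lower bound

A lower bound must defeat all localised removals, including those which exploit the normalisation by changing degrees. We start from Ramanujan graphs, obtained by repeated 2-lifts of a complete bipartite graph.

**Theorem 2** (Section 5, [15]). *For all $s\ge3$ and $j\ge0$ there is a connected $s$-regular bipartite graph with $2^js^2$ edges whose adjacency eigenvalues, other than $\pm s$, have modulus at most $2\sqrt{s-1}$.*

The first of the next two lemmas lets us freeze the degrees. The second provides expanders whose balls grow slowly. We write $\operatorname{vol}(U)$ for the sum of the degrees in a node set $U$.

**Lemma 2.** *Let $H$ be a connected graph with between $1$ and $m$ edges and normalised adjacency matrix $A$. Let $p$ be a polynomial of degree at most $K$, and let $\lambda>0$. If $\|p(A)-p(A-A[F])\|\le\lambda$ for all $k$-hop localised $F\subseteq E(H)$, then*

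$$\rho(K,k,m)\ge\|p(A)-p(0)I\|/\lambda .$$

**Lemma 3.** *For all integers $\ell\ge1$ and $m\ge9\ell$ there is a connected bipartite graph $H$ with $m/2<|E(H)|\le m$ and the following properties. Its normalised adjacency eigenvalues, other than $\pm1$, have modulus at most $e^{-1/(18\ell^2)}$. For all $k$ and $v$, $\operatorname{vol}(B_{2k}(v))\le36\ell\,4^{k/\ell}$.*

We can now prove the main result.

**Theorem 3.** *(a) For $k>2K$,*

$$23^{-K}m^{K/(2k+2K)}\le\rho(K,k,m)\le(64Km)^{K/(2k-2K)},$$

*and the lower bound holds for all $k\ge1$.*

*(b) There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $2K<k\le\sqrt m$,*

$$\cosh\Big(\frac{K\log m}{1800\,k}\Big)\le\rho(K,k,m)\le\cosh\Big(\frac{2K\log m}{k}\Big).$$

*Proof.* The upper bounds follow from Theorem 1, because $q\ge(k-K)/K>k/(2K)$, and $64K\le m$ in (b).

Both lower bounds use one estimate. Let $H$ be connected and bipartite, and suppose the eigenvalues of its normalised adjacency matrix $A$, other than $\pm1$, lie in $[-\beta,\beta]$. Let $Q$ be the coordinate projection onto a node set $U$, and put $\delta^2=\operatorname{vol}(U)/|E(H)|$. The eigenvalues $\pm1$ are simple, and their unit eigenvectors have entries $\pm\sqrt{d_u/(2|E(H)|)}$. Therefore

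$$\|A^jQ\|\le\beta^j+\delta\qquad(j\ge0).\tag{1}$$

Below, $F\subseteq E_k(v)$ is arbitrary and $A'=A-A[F]$, so that $0\le A'\le A$ entrywise.

(a) If $m<4^{k+K}$ the bound is below $1$ and there is nothing to prove. Otherwise let $s\ge4$ be the largest power of two with $s^{k+K}\le m$. Take $H$ from Theorem 2 with $s^{k+K}$ edges, and let $\beta=2/\sqrt s$ and $U=B_{k-1}(v)$. Then $\operatorname{vol}(U)\le2s^k$, so $\delta\le\beta^K$, and Eq. (1) gives $\|A^jQ\|\le2\beta^j$ for $j\le K$. As $H$ is bipartite, every edge of $F$ has an endpoint in $U$. Hence, entrywise,

$$0\le A^K-A'^K=\sum_{j<K}A^jA[F]A'^{K-1-j}\le\sum_{j<K}A^j(QA+AQ)A^{K-1-j}.$$

Using $8K\le8^K$ and $s>m^{1/(k+K)}/2$, we obtain

$$\|A^K-A'^K\|\le8K\beta^K\le23^Km^{-K/(2k+2K)}.\tag{2}$$

Since $\|A^K\|=1$, Lemma 2 with $p(x)=x^K$ proves (a).

(b) If $k<(\log m)/32$, then (a) gives $\rho\ge\exp(K\log m/(5k))$, which suffices. Otherwise put $\ell=\lceil8k/\log m\rceil$, so that $\ell\le40k/\log m$. It is then enough to prove $\rho\ge\cosh(K/(45\ell))$.

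For large $m$ we have $\ell\le k\le\sqrt m$. Take $H$ from Lemma 3, with $\beta=e^{-1/(18\ell^2)}$ and $U=B_{2k}(v)$. For $m\ge m_0$,

$$\delta e^{K/(3\ell)}\le\sqrt{72\ell/m}\;e^{k/\ell}\le9m^{-1/8}\le1/20.\tag{3}$$

Let $b=\sqrt\beta$, and let $\Pi$ be the spectral projection of $A'$ onto the eigenvalues of modulus greater than $b$. Choose $j$ with $\beta\delta<\beta^j\le\delta$. By Eq. (1),

$$b^j\|\Pi Q\|\le\|A'^jQ\|\le\|A^jQ\|\le2\delta,\qquad\text{so}\qquad\|\Pi Q\|^2\le4\delta/\beta\le5\delta.\tag{4}$$

This includes the case $F=\emptyset$, where $A'=A$.

If $K=1$, then Eqs. (3) and (4) give

$$\|A[F]\|\le\|QAQ\|\le b+5\delta(1-b)\le1-1/(54\ell^2).$$

Lemma 2 with $p(x)=x$ yields $\rho\ge1+1/(54\ell^2)\ge\cosh(1/(45\ell))$.

If $K\ge2$, let $K'\ge K/3$ be the largest integer not exceeding $K$ with $K'\equiv2\pmod4$, and put $p(x)=T_{K'}(x/b)$. Then $p(0)=-1$. Write $\tau=p(1)=\cosh\gamma$. Since $\cosh(1/(5\ell))\le1/b\le\cosh(1/(3\ell))$, we have $K/(15\ell)\le\gamma\le K/(3\ell)$. In particular $\delta\tau\le1/20$ by Eq. (3).

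Now $|p|\le1$ on $[-b,b]$ and $|p|\le\tau$ on $[-1,1]$. So Eq. (4) bounds both $\|Qp(A)Q\|$ and $\|Qp(A')Q\|$ by $1+5\delta(\tau-1)$. A walk of length at most $K$ which uses an edge of $F$ stays in $U$, so $p(A)-p(A')=Q(p(A)-p(A'))Q$. Lemma 2 then gives

$$\rho\ge\frac{\tau+1}{2+10\delta(\tau-1)}\ge1+\frac{\tau-1}{5}\ge\cosh\frac\gamma3\ge\cosh\frac{K}{45\ell}.\qquad\square$$

Thus, for $0<\varepsilon\le1$ and within the range of (b), the least radius at which $\rho\le1+\varepsilon$ is $\Theta(K\log m/\sqrt\varepsilon)$. The experiments in [6] admit only removals which keep the graph connected, and Theorem 3 also holds under that rule. Indeed, a piece of an admissible removal is admissible, and the removal constructed in Lemma 2 is admissible.

### 3.3. Graph neural networks

The radius $K\log m$ does not rely on linearity. Call a model $f$ *$K$-local* if its output at a node $u$ of $G-F$ depends only on the input features on $B_K(u)$ and on the edges of $F$ incident to $B_K(u)$. This includes message-passing networks with $K$ layers and degree normalisation or attention. Let $\Phi(F)\in[0,\infty]$ be the least constant such that

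$$\|f(G,X)-f(G-F,X)\|_{\mathrm F}\le\Phi(F)\|X\|_{\mathrm F}$$

for all feature matrices $X$. For a filter this is the filter distance. The next proof uses a deterministic form of the exponential clustering of [16], together with the truncation argument of [10, Proposition 4.1].

**Theorem 4.** *For every $K$-local model, $k\ge2K+2$ and $|R|\le m$,*

$$\Phi(R)\le\sqrt2\,(4m)^{K/(k-2K-1)}\max_v\Phi(R_v).$$

*Proof.* Let $\lambda$ be the maximum on the right, which we may assume finite. Let $Z$ be the set of endpoints of $R$, and put $\eta=\log(4m)/(k-2K-1)$. For $z\in Z$, define

$$\psi_z(u)=e^{-\eta\operatorname{dist}(u,z)}\Big/\sum_{z'\in Z}e^{-\eta\operatorname{dist}(u,z')}$$

on the components which meet $Z$, and $\psi_z=0$ elsewhere. Fix $X$, and let $\omega(u)$ be the squared norm of the output change at $u$ caused by $R$. It vanishes unless $\operatorname{dist}(u,Z)\le K$.

Let $t\ge1/(4m)$. If $\omega(u)>0$ and $\psi_z(u)>t$, then $\operatorname{dist}(u,z)<k-K-1$, and every $y\in B_K(u)$ satisfies $e^{2\eta K}\psi_z(y)>t$. The outputs at such $u$ are therefore unchanged if we replace $R$ by $R_z$ and set all other features to zero. Hence

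$$\sum_{u:\ \psi_z(u)>t}\omega(u)\le\lambda^2\sum_{y:\ e^{2\eta K}\psi_z(y)>t}\|X_y\|^2 .$$

Integrate over $t\ge1/(4m)$ and sum over $z$. Since $|Z|\le2m$ and the $\psi_z$ sum to one on the components which meet $Z$, this gives $\frac12\sum_u\omega(u)\le\lambda^2e^{2\eta K}\|X\|_{\mathrm F}^2$. $\square$

## 4. LOCALITY FOR THE LAPLACIAN DISTANCE

In this section $\Phi(F)=\|N-N_F\|$, and we find the exact exponent. A removal sets some entries of $N$ to zero and increases others, and the two effects may cancel. To separate them, let $a_\infty$ be the maximum of $\|N[F]\|$ over $|F|\le m$, and let $a_k$ be the maximum over those $F$ which are $k$-hop localised. The following lemmas compare the two quantities, show that a localised adversary can avoid the cancellation, and deal with nodes which lose most of their edges.

**Lemma 4.** $a_\infty\le4m^{1/(2k+2)}a_k$.

**Lemma 5.** $a_k\le4\Phi_k(m)$.

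**Lemma 6.** *Let $|R|\le m$, and let $r_u$ be the number of edges of $R$ at $u$. Call $u$ light if $r_u\le d_u/2$. For an edge $uv$, put $c_{uv}=r_u/d_u+r_v/d_v$ if both endpoints are light, and $c_{uv}=0$ otherwise. Let $Y_0$ have entries $c_{uv}N_{uv}$ on the edges and zero elsewhere. Then*

$$\Phi(R)\le\|N[R]\|+\|Y_0\|+16\,\Phi_2(m).$$

**Theorem 5.** *(a) For all $k\ge2$ and $m\ge1$,*

$$\tfrac1{23}\,m^{1/(2k+2)}\le\rho(1,k,m)\le64\,m^{1/(2k+2)}.$$

*(b) On every graph with at least $m$ edges, a uniformly random set $R$ of $m$ edges satisfies $\mathbb E\,\Phi(R)\le23\,\Phi_2(m)$.*

*Proof.* (a) The lower bound is Theorem 3(a). For a first order filter, the filter distance is a fixed multiple of the Laplacian distance, so it suffices to treat the latter. In Lemma 6 we have $0\le c_{uv}\le1$ and $\sum_{uv\in E}c_{uv}\le\sum_ur_u\le2m$. Thus $c/2$ is a convex combination of indicator vectors of sets of at most $m$ edges, and $\|Y_0\|\le2a_\infty$. By Lemmas 4–6,

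$$\Phi(R)\le3a_\infty+16\,\Phi_k(m)\le\big(48m^{1/(2k+2)}+16\big)\Phi_k(m).$$

(b) Put $\lambda=\Phi_2(m)$. Suppose first that an edge $uv$ has $d_u,d_v\le m/2$. Remove $uv$ if $d_u=d_v=1$, and otherwise remove all the other edges at $u$ and $v$. This changes $N_{uv}$ by more than $1/4$, so $\Phi(R)\le2\le8\lambda$.

Otherwise every edge has an endpoint $v$ with $d_v>m/2$. The edges at such a node split into $\lceil d_v/m\rceil\le2d_v/m$ stars of at most $m$ edges. Removing a star sets its entries in column $v$ to zero, so their squares sum to at most $\lambda^2$. Hence $\|N\|_{\mathrm F}^2\le8|E|\lambda^2/m$. Each edge lies in $R$ with probability $m/|E|$, and $\mathbb E\,c_{uv}^2\le\mathbb E\,c_{uv}\le2m/|E|$. It follows that

$$\mathbb E\|N[R]\|_{\mathrm F}^2\le8\lambda^2,\qquad\mathbb E\|Y_0\|_{\mathrm F}^2\le16\lambda^2.$$

Lemma 6 gives $\mathbb E\,\Phi(R)\le(\sqrt8+4+16)\lambda$. $\square$

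The restriction $k\ge2$ is needed. In the complete bipartite graph $K_{d,d}$, isolating an edge costs $m=2d-2$ removals and changes its entry by $1-1/d$. The 1-hop localised sets are stars, whose Laplacian distance is $O(d^{-1/2})$. So $\rho(1,1,m)=\Omega(\sqrt m)$.

## 5. IMPORTANCE OF GRAPH STRUCTURE

We now ask on which graphs a radius independent of the budget is enough. We use the following observation. Suppose the rows of a matrix $M$ are divided into groups, each forming a submatrix of norm at most $\lambda$, and each column is non-zero in at most $\kappa$ groups. Summing $\|My\|^2$ group by group gives

$$\|M\|\le\sqrt\kappa\,\lambda.\tag{5}$$

We first consider the sensor networks of [6], in which points of the plane are joined when their distance is below a threshold. The bound holds for any placement of the points.

**Proposition 1.** *Let $\mathcal C$ be the class of sensor networks, and let $q=\lfloor(k-2)/K\rfloor\ge1$. Then $\rho_{\mathcal C}(K,k,m)\le\cosh(\log(8k)/q)$ for every $m$.*

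*Proof.* Scale the threshold to $1$, and group the nodes by the cells of a square grid of side $1/2$. Each group is a clique. Define $X$ and $X_v$ as in Theorem 1. By Lemma 1, the rows of $T_q(X)$ in the group of $v$ are rows of $T_q(X_v)$, which has norm at most $1$. Each column of $T_q(X)$ meets at most $(4k)^2$ groups. So $\|T_q(X)\|\le4k$ by Eq. (5), which implies $\|X\|\le\cosh(\log(8k)/q)$. $\square$

For classes closed under subgraphs we obtain a dichotomy. The *$\ell$-subdivision* of a graph replaces each edge by a path with $\ell$ edges. A subgraph-closed class is *nowhere dense* if for no $\ell\ge1$ does it contain the $\ell$-subdivisions of all graphs [17]. Given an ordering of the nodes, $c$ is *weakly $r$-reachable* from $z$ if $c$ is the least node on some path of length at most $r$ from $z$ to $c$.

**Theorem 6** ([17], [18]). *Let $\mathcal C$ be subgraph-closed and nowhere dense. For all $r$ and $\varepsilon>0$ there is a constant $C$ such that every $H\in\mathcal C$ has an ordering in which at most $C|V(H)|^\varepsilon$ nodes are weakly $r$-reachable from any node. For classes of bounded expansion, such as planar graphs or graphs of bounded degree, one may take $\varepsilon=0$.*

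For the converse we need filters which see through a subdivision. Let $J$ be a graph with positive integer node weights $\mu_u$, collected in a diagonal matrix $\mu$. For $F_0\subseteq E(J)$, let $\Lambda(F_0)=\mu^{-1/2}L\mu^{-1/2}$, where $L$ is the combinatorial Laplacian of $J-F_0$. Let $G_t$ be the $\ell$-subdivision of $J$ with $t\mu_u$ leaves attached to each original node $u$.

**Lemma 7.** *There is $K_0$, depending only on $\ell$, with the following property. Fix $J,\mu,m$ and a cubic polynomial $p$ with $p(0)=0$. There are filters $g_t$ of order at most $K_0$ such that, on $G_t$ as $t\to\infty$,*

$$\Phi(F)=\|p(\Lambda(\emptyset))-p(\Lambda(F_0))\|+o(1)$$

*uniformly over $|F|\le m$. Here $F_0$ consists of the edges of $J$ whose paths meet $F$. If $F$ is $k$-hop localised in $G_t$, then $F_0$ is $(k+1)$-hop localised in $J$.*

**Theorem 7.** *Let $\mathcal C$ be a subgraph-closed class.*

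*(a) If $\mathcal C$ is nowhere dense, then $\rho_{\mathcal C}(K,5K+1,m)=O(m^\varepsilon)$ for all fixed $K$ and $\varepsilon>0$. If $\mathcal C$ has bounded expansion, this price is bounded in $m$.*

*(b) If $\mathcal C$ is not nowhere dense, there is $K_0$ such that $\rho_{\mathcal C}(K_0,k,m)\ge\frac1{23}m^{1/(2k+4)}$ for all $k$ and $m$.*

*Proof.* (a) We adapt the covers of [13] so that they depend on the budget and not on the size of $G$. Let $Z$ be the set of endpoints of $R$. Let $H\in\mathcal C$ consist of $Z$ and one shortest path for each pair in $Z$ at distance at most $3K$. It has $O(Km^2)$ nodes. Order it by Theorem 6 with $r=6K$.

If $(M_R)_{xy}\ne0$, then $x$ and $y$ are within distance $K$ of each other and of $Z$. For each node $x$ within distance $K$ of $Z$, choose a nearest $z(x)\in Z$. Let $c(x)$ be the least node in the ball of radius $3K$ about $z(x)$ in $H$. Group the rows of $M_R$ by the value of $c(x)$. Since $B_K(x)\subseteq B_{5K}(c(x))$, Lemma 1 shows that each group has norm at most $\Phi_{5K+1}(m)$.

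If $(M_R)_{xy}\ne0$, then $z(y)$ lies in the same ball of $H$. The shortest paths from $z(y)$ to $z(x)$ and on to $c(x)$ stay in that ball, so $c(x)$ is weakly $6K$-reachable from $z(y)$. Each column therefore meets $O(m^{2\varepsilon})$ groups, and Eq. (5) gives the claim.

(b) For some $\ell$, the class contains all $\ell$-subdivisions, and hence all graphs $G_t$ of Lemma 7. We may assume $m\ge4^{k+2}$. By Eq. (2), with order $1$ and radius $k+1$, there is a regular bipartite graph $H$ with at most $m$ edges whose adjacency matrix satisfies

$$\|W_H[F']\|\le23\,m^{-1/(2k+4)}\|W_H\|\tag{6}$$

for every $(k+1)$-hop localised $F'\subseteq E(H)$.

Let $\Delta$ be the diagonal matrix equal to $1$ on one side of $H$ and $2$ on the other. Let $J$ be the graph $H^+$ of Appendix A.2 with $n_u=T\Delta_{uu}$, for a large integer $T$. Put $\mu=1$ on $H$ and $\mu=h$ on the added path. As $h\to\infty$,

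$$\Lambda(F_0)\to(T\Delta+B)\oplus0,\qquad B=D_0-W_{H-F_0},$$

where $D_0$ is diagonal with entries in $[-m,m]$.

Let $\pi(x)=-2x^3+9x^2-12x$, so that $\pi'(1)=\pi'(2)=0$ and $\pi(2)-\pi(1)=1$. Put $p(x)=T\pi(x/T)$. The derivative of the matrix function $\pi$ at $\Delta$ multiplies each entry $B_{uv}$ by the divided difference of $\pi$ at $\Delta_{uu},\Delta_{vv}$. This is $0$ within a side and $1$ across the sides. Hence

$$p(T\Delta+B)=T\pi(\Delta)-W_{H-F_0}+O(1/T).$$

Choose $T$, then $h$, then $t$ large. By Lemma 7, $\Phi(F)$ is then arbitrarily close to $\|W_H[F_0\cap E(H)]\|$, uniformly over $|F|\le m$. Removing one edge from the path of each edge of $H$ gives the value $\|W_H\|$. If $F$ is $k$-hop localised, then $F_0\cap E(H)$ is $(k+1)$-hop localised in $H$, by Lemma 7 and Appendix A.2. Eq. (6) now gives the bound. $\square$

## 6. CONCLUSION

In this work, we quantified the worst-case form of the locality hypothesis of [6]. At a fixed radius it fails by a power of the budget, with exact exponent $1/(2k+2)$ for the Laplacian distance when $k\ge2$. It holds on every graph at radius of order $K\log m$, and at a radius independent of the budget on sensor networks and classes of bounded expansion. A filter can therefore be certified against all removals of $m$ edges by bounding its response to removals in one neighbourhood at a time.

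Some questions remain open. For $K\ge2$ we have located the exponent only between $K/(2k+2K)$ and $K/(2k-2K)$. Our extremal graphs are large and have very uneven degrees. We also make no claim about the median effect of random localised removals, which is the statistic reported in [6].

## A. PROOFS OF LEMMAS

### A.1. Proof of Lemma 1

*Proof.* Every edge incident to $B_{k-1}(v)$ lies in $E_k(v)$. So $N_R$ and $N_{R_v}$ agree on all entries indexed by two nodes of $B_{k-1}(v)$. The filter is a polynomial in $N$, and expanding it in walks shows that $M_Re_y$ is supported on $B_K(y)$. It also shows that $M_Re_y=M_{R_v}e_y$ whenever $B_K(y)\subseteq B_{k-1}(v)$. Induction on the power gives the first claim.

The matrix $N-N_R$ vanishes outside the rows and columns of the endpoints of $R$, so its range $S$ has dimension at most $4|R|$. Since

$$N^j-N_R^j=\sum_{i<j}N^i(N-N_R)N_R^{j-1-i},$$

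the range of $M_R$ lies in $S+NS+\dots+N^{K-1}S$. $\square$

### A.2. Proof of Lemma 2

Given positive integers $n_u$ for $u\in V(H)$, define $H^+$ as follows. Add a long path, and mark $\sum_un_u$ of its nodes at pairwise distances greater than $2k+2$ along it. Join each $u$ to $n_u$ marked nodes, using each marked node once. Then $H^+-E(H)$ is connected.

For $j\le k+1$, a path of length at most $j$ cannot leave $H$ and return to it. Also, from any added node at most one marked node is within distance $j$ along the added path. So every ball of radius $j$ in $H^+$ meets $H$ inside a ball of radius $j$ of $H$. Thus, if $F$ is $j$-hop localised in $H^+$, then $F\cap E(H)$ is $j$-hop localised in $H$. Attaching leaves does not affect this.

*Proof.* Take an integer $t>m$ and set $n_u=(t-1)d_u^H$, where $d_u^H$ is the degree in $H$. Form $G$ by attaching $h$ leaves to every node of the added path, and use the filter $g(\mathcal L)=p(tN)$. For $|F|\le m$, let $A_{t,F}$ be the block of $N_F$ on $V(H)$. The degree of $u\in V(H)$ in $G-F$ lies between $td_u^H-m$ and $td_u^H$. Hence, uniformly in $F$ and $h$,

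$$tA_{t,F}=A-A[F\cap E(H)]+O(1/t).$$

Fix $t$ and let $h\to\infty$. There are boundedly many entries between $V(H)$ and its complement, each of size $O(h^{-1/2})$. Within the complement, removing $F$ changes boundedly many entries by $O(h^{-1/2})$, and $O(h)$ entries by $O(h^{-3/2})$. Therefore

$$N_F=A_{t,F}\oplus S_h+O(h^{-1/2})$$

in norm, where $S_h$ does not depend on $F$ and $\|S_h\|\le1$. A fixed polynomial is Lipschitz on matrices of norm at most $1$, uniformly in the dimension. Choosing $t$ and then $h$ large thus makes $\Phi(F)$ arbitrarily close to $\|p(A)-p(A-A[F\cap E(H)])\|$, uniformly over $|F|\le m$. Comparing $F=E(H)$ with the $k$-hop localised sets proves the lemma. $\square$

### A.3. Proof of Lemma 3

*Proof.* Let $H$ be the $\ell$-subdivision of a cubic graph $H_0$ from Theorem 2, with $j$ maximal subject to $9\cdot2^j\ell\le m$. Suppose $D^{-1}Wf=(\cos\theta)f$ on $H$, with $f\ne0$ and $0<\theta<1/(3\ell)$. On the path which replaces $uv$, the value of $f$ at distance $i$ from $u$ is

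$$\frac{f(u)\sin((\ell-i)\theta)+f(v)\sin(i\theta)}{\sin(\ell\theta)}.$$

So $f$ does not vanish on $H_0$. The eigenvalue equation at $u$ then says that the average of $f$ over the neighbours of $u$ in $H_0$ is $\cos(\ell\theta)f(u)$. This contradicts Theorem 2, since $2\sqrt2/3<\cos(1/3)<\cos(\ell\theta)<1$. The spectrum is symmetric and $\cos(1/(3\ell))\le e^{-1/(18\ell^2)}$, which gives the eigenvalue bound.

Let $u$ be an original node nearest to $v$. Every edge which meets $B_{2k}(v)$ lies on a path with an endpoint within distance $2k/\ell+1$ of $u$ in $H_0$. There are at most $6\cdot4^{k/\ell}$ such endpoints, and so at most $18\ell\,4^{k/\ell}$ such edges. $\square$

### A.4. Proof of Lemma 4

*Proof.* Let $|F|\le m$ and $t=m^{1/(k+1)}$. In the graph formed by $F$, repeatedly delete a node of current degree at most $t$, orienting its current edges away from it. This splits $F$ into a set $F_1$ with out-degrees at most $t$ and a set $F_2$ which spans at most $2m/t$ nodes.

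For $F_1$ we use an orientation bound in the manner of [19]. Write $N[F_1]=X+X^T$, where $X_{uv}=N_{uv}$ on the arcs $u\to v$. The arcs into $v$ form a star, so $\sum_uX_{uv}^2\le a_k^2$. By the Cauchy–Schwarz inequality,

$$\|Xy\|^2\le t\sum_vy_v^2\sum_uX_{uv}^2\le ta_k^2\|y\|^2.$$

Thus $\|N[F_1]\|\le2\sqrt t\,a_k$.

For $F_2$ we have $N[F_2]^ke_v=N[F_2\cap E_k(v)]^ke_v$, and so

$$\|N[F_2]\|^{2k}\le\sum_v\|N[F_2]^ke_v\|^2\le\frac{2m}{t}a_k^{2k}=2t^ka_k^{2k}.$$

Hence $\|N[F_2]\|\le2\sqrt t\,a_k$ as well. $\square$

### A.5. Proof of Lemma 5

If a removal takes $r_u$ edges from each node $u$ and leaves it with degree $d'_u$, then the entry of a retained edge $uv$ is multiplied by

$$\sigma_{uv}=\sqrt{\frac{d_ud_v}{d'_ud'_v}}\le1+\frac12\Big(\frac{r_u}{d'_u}+\frac{r_v}{d'_v}\Big),\tag{7}$$

by the inequality of arithmetic and geometric means.

*Proof.* Assume $a_k>0$. Let $F$ attain $a_k$, and let $x\ge0$ be a unit eigenvector of $N[F]$ for this eigenvalue. It is supported on the endpoints of $F$. Put $f_u=x_u/\sqrt{d_u}$ there and $f_u=0$ elsewhere, and let $\tau=\min_{uv\in F}f_uf_v$. Then

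$$a_k=2\sum_{uv\in F}f_uf_v\ge2|F|\tau.$$

Every edge $uv\notin F$ has $f_uf_v\le\tau$. Otherwise both $u$ and $v$ would be endpoints of $F$, and exchanging $uv$ for a minimising edge would give a localised set of the same size with larger norm.

Let $U$ contain each node independently with probability $1/2$. Let $F'$ be the set of edges of $F$ inside $U$, and let $y$ equal $x$ on $U$ and zero elsewhere. With $\sigma$ taken for the removal $F'$,

$$y^T(N-N_{F'})y=2\sum_{uv\in F'}f_uf_v-2\sum_{uv\in E\setminus F,\ u,v\in U}f_uf_v(\sigma_{uv}-1).$$

The first term has mean $a_k/4$. Let $r'_u$ count the edges of $F'$ at $u$. Let $s_u$ count the edges of $E\setminus F$ at $u$, and let $s'_u$ count those whose other endpoint is in $U$. The degree of $u$ in $G-F'$ is at least $s_u$. So by Eq. (7) the subtracted term is at most

$$\tau\sum_{u\in U,\ s_u>0}r'_us'_u/s_u.$$

Given $u\in U$, the variables $r'_u$ and $s'_u$ depend on disjoint sets of neighbours and are independent. The mean of this expression is therefore at most $\tau\cdot2|F|/8\le a_k/8$. As $F'$ is localised, $a_k/8\le\Phi_k(m)\,\mathbb E\|y\|^2=\Phi_k(m)/2$. $\square$

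### A.6. Proof of Lemma 6

*Proof.* Put $\lambda=\Phi_2(m)$ and $d'_u=d_u-r_u$. Write $N-N_R=N[R]-Y$. Then $Y$ is supported on the retained edges, and $0\le Y\le N_R$ entrywise. Between light nodes, Eq. (7) gives $Y\le Y_0$.

Call $u$ *heavy* if it is not light and $d'_u>0$. Every remaining non-zero entry of $Y$ involves a heavy node. Heavy nodes have degree at least $3$, and their degrees sum to less than $4m$.

Fewer than eight heavy nodes have $d_u>m/2$. Column $u$ of $N-N_R$ is unchanged if $R$ is replaced by $R\cap E_2(u)$. Since $Y$ and $N[R]$ have disjoint supports, $\|Ye_u\|\le\lambda$. The part of $Y$ in the rows and columns of these nodes thus has norm at most $2\sqrt8\,\lambda\le6\lambda$.

Let $Z$ be the set of heavy nodes with $d_u\le m/2$. Suppose two nodes $u,v\in Z$ are adjacent. Removing all other edges at $u$ and $v$ is 2-hop localised and within the budget, and it raises $N_{uv}$ from at most $1/3$ to $1$. Then $\Phi(R)\le2\le3\lambda$ and we are done. So we may assume that only the entries between $Z$ and the light nodes remain.

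Let a light node $v$ have $t_v>0$ neighbours in $Z$. Pack them greedily into groups of total degree at most $m$. Every group but the last has total degree above $m/2$, so there are at most eight groups. For a largest group, remove all edges at its nodes except those to $v$. This removal is 2-hop localised and within the budget. It leaves $d_v$ unchanged and turns each node of the group into a leaf. Column $v$ therefore gives

$$\lambda^2\ge\Big(1-\frac1{\sqrt3}\Big)^2\frac{t_v}{8d_v}\ge\frac{t_v}{100\,d'_v}.$$

Let $X$ be the block of $N_R$ with rows in $Z$ and light columns. Row $u$ has at most $d'_u$ non-zero entries, so the Cauchy–Schwarz inequality yields

$$\|Xy\|^2\le\sum_{v:\ t_v>0}\frac{t_v}{d'_v}y_v^2\le100\lambda^2\|y\|^2.$$

The symmetric matrix with off-diagonal blocks $X$ and $X^T$ thus has norm at most $10\lambda$. Adding the parts proves the lemma. $\square$

### A.7. Proof of Lemma 7

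*Proof.* All error terms are in operator norm and uniform over $|F|\le m$. In $N_F$, set to zero the entries on subdivision edges incident to an original node. This changes the matrix by $O(t^{-1/2})$ and leaves it block diagonal, with three kinds of block:

- An original node and its retained leaves form a star, whose eigenvalues lie among $0$ and $\pm(1-O(1/t))$.
- A detached leaf gives a zero block.
- The interior of a subdivided edge gives a block from a finite list which depends only on $\ell$.

By Weyl's inequality there is a finite set $\Sigma\subset(0,2]$, depending only on $\ell$, such that every eigenvalue of $\mathcal L_F$ is within $O(t^{-1/2})$ of $\Sigma\cup\{0\}$. Define

$$g_t(x)=p(2\ell tx)\prod_{\sigma\in\Sigma}(1-x/\sigma)^7,\qquad K_0=3+7|\Sigma|.$$

At the eigenvalues near $\Sigma$ we have $g_t=O(t^3t^{-7/2})=o(1)$. A component of $G_t-F$ with no original node has its spectrum in $\Sigma\cup\{0\}$, where $g_t$ vanishes.

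On the union of the other components there are exactly $|V(J)|$ eigenvalues near $0$. Each star supplies one. A connected piece of a path interior which is attached to an original node supplies none, because its block has spectral radius below $1$. Let $\Pi$ be the spectral projection onto these $|V(J)|$ eigenvalues, within those components. Then $g_t(\mathcal L_F)=g_t(\mathcal L_F)\Pi+o(1)$.

For $f\in\mathbb R^{V(J)}$, let $\tilde f(u)=f_u/\sqrt{2t\mu_u}$ at the original nodes. Extend $\tilde f$ linearly along intact paths, constantly along the leaves and broken paths attached to each original node, and by zero elsewhere. Put $\Psi f=D_F^{1/2}\tilde f$, where $D_F$ is the degree matrix of $G_t-F$. Then

$$\Psi=\Psi_0+O(t^{-1/2}),\qquad\mathcal L_F\Psi=O(1/t),\qquad2\ell t\,\Psi^T\mathcal L_F\Psi=\Lambda(F_0).$$

Here $\Psi_0$ is the isometry, independent of $F$, which sends $e_u$ to the vector equal to $1/\sqrt2$ at $u$ and $1/\sqrt{2t\mu_u}$ at each of its leaves. The second relation holds because $\tilde f$ is harmonic away from the original nodes, whose degrees are of order $t$. The third follows by summing the squared differences of $\tilde f$ over the edges.

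On the components which support $\Psi$, the eigenvalues outside $\Pi$ are bounded away from zero. So $(I-\Pi)\Psi=O(1/t)$, and

$$2\ell t\,\Psi^T\mathcal L_F\Pi\Psi=\Lambda(F_0)+O(1/t).$$

By the eigenvalue count, $\Omega=\Pi\Psi(\Psi^T\Pi\Psi)^{-1/2}$ is an isometry onto the range of $\Pi$. It satisfies $\Omega=\Psi_0+o(1)$ and $2\ell t\,\Omega^T\mathcal L_F\Omega=\Lambda(F_0)+o(1)$. Consequently

$$g_t(\mathcal L_F)=\Psi_0\,p(\Lambda(F_0))\,\Psi_0^T+o(1).$$

Subtracting this from the case $F=\emptyset$ gives the formula for $\Phi(F)$.

Finally, map each node of $G_t$ to a nearest original node. Adjacent nodes have equal or adjacent images in $J$. If $F\subseteq E_k(v)$, then every edge of $F_0$ has an endpoint within distance $k$ of the image of $v$, so $F_0$ is $(k+1)$-hop localised. $\square$
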